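# The Price of Thresholding Machine Learned Advice in Multi-shop Ski Rental

Claude

*Autonomous unpublished manuscript*

## Abstract

The known algorithms for *multi-shop ski rental* (MSSR) with machine learned (ML) advice receive a predicted number of skiing days but use only one bit of it: whether it reaches the break-even day. With one shop this loses nothing. We determine what it loses in MSSR, in the worst case over markets. At equal robustness, the break-even bit costs randomized algorithms a factor of exactly $2$ in consistency. The best possible bit costs exactly the golden ratio $\varphi$, and is obtained by moving the threshold to $1/\varphi$ times the break-even day. With $k$ labels the factor is $1+\Theta(1/k)$, so no fixed number of bits is lossless. With multiple predictions, keeping only the vote count multiplies all guarantees by at most $e/(e-1)$, and this is also tight.

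## 1 Introduction

Rent-or-buy decisions are made before demand is known. A firm choosing a cloud provider must weigh hourly rates against long-term contracts without knowing how long its project will run. Competitive analysis handles this uncertainty by bounding the *competitive ratio* (CR), the worst-case ratio of the online cost to the offline optimum (OPT). ML advice offers a way to do better when demand can be forecast [4, 5].

The standard ski rental algorithms discard almost all of the forecast. They compare it with the break-even day and keep the outcome. This is attractive, because a binary classifier can then replace a regression model. In the classical problem it is also harmless, since the optimal trade-off is achieved this way [5, 6]. We ask what the same simplification costs when there is more than one shop.

**The multi-shop ski rental problem.** In MSSR [2], shops differ in their renting and buying prices. The skier commits to one shop at the start and decides when to buy there. Wang, Li and Wang [1] introduced ML advice into this problem. All their single-prediction algorithms use only the break-even bit. Their algorithms for multiple predictions use only the number of predictions that reach the break-even day, a design they recommend for its simplicity.

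**Consistency and Robustness.** An *$(\alpha,\beta)$-algorithm* has expected cost at most $\alpha\cdot\mathrm{OPT}$ when the prediction is correct (consistency), and at most $\beta\cdot\mathrm{OPT}$ always (robustness). The *price* of a restricted class of algorithms is the least $p$ such that, in every market, the class contains a $(p\alpha,\beta)$-algorithm whenever some $(\alpha,\beta)$-algorithm exists.

**Main Results.**

- The break-even bit is free for deterministic algorithms, and for randomized algorithms with one shop (Section 3.1).
- For randomized algorithms with any number $n\ge3$ of shops, its price is exactly $2$ (Sections 3.2 and 3.3).
- The break-even day is not the best threshold. The threshold at $1/\varphi\approx0.618$ times that day has price $\varphi=(1+\sqrt5)/2$. No yes/no question about the prediction has a smaller price, even if it is tailored to the market (Sections 3.2 and 3.3).
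- The price of compressing the prediction to $k$ labels is $1+\Theta(1/k)$ (Sections 3.2 and 3.4).
- With $m\ge2$ predictions, the vote count recovers the guarantees for all numbers of correct predictions at once. The loss is exactly $e/(e-1)$ if robustness is scaled as well, and exactly $2$ if robustness is preserved (Section 4).

Complete proofs are in the appendix.

**Related Work.** Karlin et al. [3] found the optimal randomized algorithm for classical ski rental. Ai et al. [2] did so for MSSR without advice. Their solution uses one shop at each buying time and equalizes the ratio over season lengths, and we borrow this structure in Section 3.4. Consistency and robustness come from [4, 5]. Wei and Zhang [6] proved by linear programming that the one-bit algorithms of [5] are optimal for one shop with a large buying price. Li, Christianson and Li [9] showed that, for one shop, the value of the prediction improves guarantees that are stated separately for each prediction. Our separations hold for the ordinary worst-case measures.

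The closest work is [1], which bounds particular threshold algorithms but does not compare them with the best algorithms that read the whole prediction. Gollapudi and Panigrahi [7] use the values of several predictions at one shop. The golden ratio also appears there, as a different quantity: the deterministic ratio for two experts. Short untrusted advice is studied in [8, 10], and compressed predictions for task systems in [11]. The multi-option problem of [12] has no commitment to a shop. We know of no earlier bound on the loss from thresholding in MSSR.

## 2 Preliminaries

A *market* has $n$ shops with daily rents $1=r_1<\dots<r_n$ and buying prices $b_1>\dots>b_n$. The break-even day $N=b_n\ge2$ is an integer. We assume $r_n\le b_n$, so a day's rent never exceeds a buying price.

We divide both time and money by $N$. From now on a day has length $1/N$, $r_1=b_n=1$, and $r_n\le N$. The season length $x$ and the prediction $y$ are positive multiples of $1/N$, and $\mathrm{OPT}=\min\{x,1\}$.

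An *action* $(i,t)$, with $t\in\{0,1/N,2/N,\dots,\infty\}$, rents at shop $i$ for time $t$ and buys the next morning. It costs
$$r_i\min\{x,t\}+b_i\mathbf 1[t<x].$$
A *strategy* is a distribution over actions. Its expected cost $C(x)$ is defined and nondecreasing for all real $x>0$, with limit $C(\infty)$. Its *ratio* at $x$ is $C(x)/\min\{x,1\}$. It is $\beta$-robust exactly when $C(\infty)\le\beta$ and $C(x)\le\beta x$ for all season lengths $x$. Every strategy satisfies
$$\mathbb E[r_i]\le N\,C(1/N),\qquad \mathbb E[b_i]\le C(\infty).\tag{1}$$
We may use real buying times when designing strategies, because rounding $t$ down to a multiple of $1/N$ does not increase the cost at any season length.

An *algorithm* assigns a strategy $\mu_y$ to each prediction $y$. It is *deterministic* if each $\mu_y$ is a single action. We always take $1\le\alpha\le\beta<\infty$.

A *break-even algorithm* uses one strategy for all $y<1$ and one for all $y\ge1$. A *$k$-label algorithm* partitions the predictions into at most $k$ cells and uses one strategy per cell. The cells need not be intervals, and may depend on the market and on $(\alpha,\beta)$.

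### 2.1 Two Basic Strategies

The first strategy is the response to an infinitely long prediction.

**Lemma 1.** *Suppose a sequence of $\beta$-robust strategies satisfies $C_j(y_j)\le\alpha$ with $y_j\to\infty$. Then there is a $\beta$-robust strategy $\mu_\infty$ with $C(\infty)\le\alpha$. It inherits any common upper bound on $C_j(1/N)$, and it is deterministic if all the given strategies are.*

The second is the exponential distribution of [3, 5].

**Lemma 2.** *Consider a shop $(r,b)$, let $A>r$, and put $t^*=\frac br\ln\frac A{A-r}$. Drawing $t$ from the density $\frac{A-r}{b}e^{rt/b}$ on $[0,t^*]$ gives $C(x)=A\min\{x,t^*\}$.*

Let $\kappa=e/(e-1)$. The choice $A=\kappa r$ gives $C(x)=\kappa\min\{rx,b\}$. The only outside result we need is the matching lower bound [3]: in classical ski rental with rent $1$ and integer buying price $d$, the optimal randomized CR tends to $\kappa$ as $d\to\infty$.

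## 3 Thresholding the Prediction from a Single ML Algorithm

### 3.1 Two Cases Where the Break-even Bit Is Free

**Theorem 1.** *Suppose an $(\alpha,\beta)$-algorithm exists.*

*(a) If it is deterministic, there is a deterministic break-even $(\alpha,\beta)$-algorithm.*

*(b) If $n=1$, there is a break-even $(\alpha,\beta)$-algorithm.*

Part (b) is known as $N\to\infty$ [5, 6], and we include a short proof for every $N$. A loss therefore requires both randomization and a choice of shops.

### 3.2 A Randomized Reduction with Consistency and Robustness Guarantee

We want one strategy to serve every prediction in a window $[u,v]\subseteq(0,1]$. The strategy for $u$ may buy just after time $u$, so we postpone its remaining purchases. The extra rent damages robustness. We repair this by occasionally following the *opposite* advice, $\mu_\infty$, which is cheap on long seasons.

> **Algorithm 1: Postpone and mix**
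>
> **Input:** season lengths $u\le v\le1$, strategies $\mu$ and $\mu_\infty$, a positive $\delta\ge v-u$, and a slack $\sigma\in[0,\delta]$.
>
> 1. With probability $w=\dfrac{\alpha(\delta-\sigma)}{\beta-\alpha+\alpha\delta}$, follow $\mu_\infty$.
> 2. Otherwise draw $(i,t)$ from $\mu$. Play $(i,t)$ if $t<u$, and $(i,t+v-u)$ if $t\ge u$.

**Lemma 3.** *Let $\mu$ and $\mu_\infty$ be $\beta$-robust, with $C_\mu(u)\le\alpha u$ and $C_{\mu_\infty}(\infty)\le\alpha$. Then Algorithm 1 is $(\beta+\sigma\alpha)$-robust and has ratio at most $(1+\delta-\sigma)\alpha$ at every season length in $[u,v]$.*

For $k\ge2$, define
$$\varphi_k=\frac{1+\sqrt{1+4/(k-1)}}2\le1+\frac1{k-1}.$$
In particular, $\varphi_2=\varphi$.

**Theorem 2.** *Suppose an $(\alpha,\beta)$-algorithm exists.*

*(a) For every $\sigma\in[0,1]$ there is a break-even $((2-\sigma)\alpha,\ \beta+\sigma\alpha)$-algorithm.*

*(b) For every $k\ge2$ there is a $k$-label $(\varphi_k\alpha,\beta)$-algorithm. Its cells are $(1/\varphi_k,\infty)$ and $k-1$ equal intervals covering $(0,1/\varphi_k]$.*

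*Proof sketch of Theorem 2:* A bounded cell of length $\delta$ loses a factor $1+\delta$ by Lemma 3. A cell $(\theta,\infty)$ served by $\mu_\infty$ loses a factor $1/\theta$. Balancing the two with $\theta=(k-1)\delta$ gives $\varphi_k$.

**Remark 1.** The original algorithm is not needed to find these strategies. Capping $t$ at $1-1/N$ changes no cost for seasons $x<1$ and does not raise $C(\infty)$. The best strategy for each of the cells above is therefore given by a linear program of size polynomial in $n$ and $N$. Thus one fixed classifier gets within a factor $\varphi$ of the optimal consistency, in every market and at every feasible robustness.

The algorithms of [1] have no guarantee of this kind, because they visit only shops $1$ and $n$. Take the market with $(r_i,b_i)=(1,M),(2,2),(M,1)$. By (1), strategies confined to the outer shops have robustness at least $M/2$, while buying at time $1$ at the middle shop is $4$-robust.

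### 3.3 Matching Lower Bounds for One Bit

**Theorem 3.** *Let $n\ge3$, $\varepsilon>0$ and $\sigma\in[0,1]$.*

*(a) Some market with $n$ shops has an $(\alpha,\beta)$-algorithm but no break-even $((2-\sigma-\varepsilon)\alpha,\ \beta+\sigma\alpha)$-algorithm.*

*(b) Some market with $n$ shops has an $(\alpha,\beta)$-algorithm but no $2$-label $((\varphi-\varepsilon)\alpha,\beta)$-algorithm.*

*Proof sketch of Theorem 3:* Shop 1 has negligible rent, but its buying price exceeds $\beta$ by about $\tau\alpha$. To be robust, the skier must move some probability to shops with higher rents. Each unit of expected rent at shop 3 removes one unit of the excess. Each unit at shop 2 removes $\tau$ units, but gives back $y$ if she has to rent until time $y$.

A skier who knows $y$ uses shop 2 when $y$ is tiny, and otherwise buys quickly at shop 3. A strategy that must serve both a one-day season and a season of length $\tau-1$ removes only one unit either way, so it loses a factor $\tau$. Part (a) takes $\tau=2$. Part (b) takes $\tau=\varphi$ and shows that the unbounded cell can contain neither of these two seasons.

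**Corollary 1.** *For every $n\ge3$, the price of break-even algorithms is $2$ and the price of $2$-label algorithms is $\varphi$.*

**Remark 2.** The hard markets have $\beta\gg\alpha$, so it matters that robustness is held fixed. Theorems 2(a) and 3(a) say exactly how much. In the worst case the break-even bit costs an additive $\alpha$. This can be divided between consistency and robustness in any proportion, but it cannot be reduced.

Two shops already cause a loss.

**Proposition 1.** *There is a sequence of two-shop markets, each with a $(2\ln2,\beta)$-algorithm, in which $\beta$-robust break-even algorithms have consistency at least $3/2-o(1)$.*

### 3.4 A Lower Bound for $k$ Labels

The next bound holds even when robustness may be scaled too.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $k\ge2$, some market has an $(\alpha,\beta)$-algorithm but no $k$-label $((1+c/k)\alpha,\ (1+c/k)\beta)$-algorithm.*

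*Proof sketch of Theorem 4:* We design a curve of shops for which all predictions in an interval $J$ are equally hard. For $y\in J$, the optimal strategy spends as fast as robustness allows, stops buying before $y$, and catches up immediately after $y$. A dual measure shows that also serving a later prediction $y'\in J$ costs $\Omega(y'-y)$. Some cell must contain two predictions of $J$ at distance $\Omega(1/k)$.

**Corollary 2.** *The price of $k$-label algorithms lies between $1+c/k$ and $1+1/(k-1)$. Hence $\log_2(1/\varepsilon)\pm O(1)$ bits of the prediction are necessary and sufficient for price $1+\varepsilon$.*

## 4 Thresholding the Predictions from Multiple ML Algorithms

Now the skier receives predictions $y_1,\dots,y_m$. An algorithm has *guarantee* $\alpha_0\ge\alpha_1\ge\dots\ge\alpha_m$, all finite, if its ratio is at most $\alpha_j$ whenever at least $j$ predictions equal $x$. Here $\alpha_0$ is the robustness, $\alpha_m$ is the consistency of [1], and $\alpha_1$ corresponds to having one correct expert as in [7].

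Let $z$ be the number of predictions with $y_l\ge1$. A *voting algorithm* chooses its strategy from $z$ alone, as the algorithms of [1] do.

### 4.1 A Randomized Voting Algorithm

Given any algorithm, feed it $m-z$ predictions equal to $1/N$ and $z$ equal predictions tending to infinity. Lemma 1 gives an $\alpha_0$-robust strategy $\mu^z$ with
$$N\,C_{\mu^z}(1/N)\le\alpha_{m-z},\qquad C_{\mu^z}(\infty)\le\alpha_z.\tag{2}$$
We keep its decision of where to buy and replace its decision of when.

> **Algorithm 2: Voting with an averaged shop**
>
> 1. Compute $z$. Let $\bar r$ and $\bar b$ be the mean rent and mean buying price under $\mu^z$.
> 2. Draw the shop as $\mu^z$ does.
> 3. Independently draw $t$ from Lemma 2 for the shop $(\bar r,\bar b)$, with $A=\kappa\bar r$.

**Theorem 5.** *Suppose some algorithm has guarantee $(\alpha_j)_{j=0}^m$.*

*(a) Algorithm 2 has guarantee $(\kappa\alpha_j)_{j=0}^m$.*

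*(b) Some voting algorithm has guarantee $(\min\{2\alpha_j,\alpha_0\})_{j=0}^m$.*

*Both conclusions hold even if a prediction counts as correct whenever it lies on the same side of the break-even day as $x$.*

### 4.2 Matching Lower Bounds

**Theorem 6.** *For every $m\ge2$, the factor $\kappa$ in Theorem 5(a) cannot be reduced. For every $m\ge1$, the factor $2$ in Theorem 5(b) cannot be reduced. Three shops suffice in both cases.*

*Proof sketch of Theorem 6:* Suppose exactly one prediction is short. A skier who sees its value either buys at once at the shop with the lowest buying price, or waits that prediction out at a middle shop. A skier who sees only the vote is confined to the middle shop, where she faces classical ski rental without advice. The second claim follows from Theorem 3(a).

## 5 Conclusions

Once a randomized skier can choose among shops, the value of a prediction matters beyond which side of the break-even day it falls on. The break-even bit has price $2$, the best bit has price $\varphi$, and $k$ labels have price $1+\Theta(1/k)$. Counting votes loses $e/(e-1)$, or $2$ at fixed robustness.

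We have not determined the exact price for two shops or for $k\ge3$ labels. The proof of Theorem 4 uses more shops as $k$ grows, and the rate for a fixed number of shops remains open.

## References

[1] S. Wang, J. Li and S. Wang. Online algorithms for multi-shop ski rental with machine learned advice. NeurIPS, 2020. arXiv:2002.05808.

[2] L. Ai, X. Wu, L. Huang, L. Huang, P. Tang and J. Li. The multi-shop ski rental problem. SIGMETRICS, 2014.

[3] A. Karlin, M. Manasse, L. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. Algorithmica 11, 1994.

[4] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. ICML, 2018.

[5] M. Purohit, Z. Svitkina and R. Kumar. Improving online algorithms via ML predictions. NeurIPS, 2018.

[6] A. Wei and F. Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. NeurIPS, 2020.

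[7] S. Gollapudi and D. Panigrahi. Online algorithms for rent-or-buy with expert advice. ICML, 2019.

[8] S. Angelopoulos, C. Dürr, S. Jin, S. Kamali and M. Renault. Online computation with untrusted advice. ITCS, 2020.

[9] S. Li, N. Christianson and T. Li. Prediction-specific design of learning-augmented algorithms. arXiv:2510.14887, 2025.

[10] A. Antoniadis, J. Boyar, M. Eliáš, L. Favrholdt, R. Hoeksma, K. Larsen, A. Polak and B. Simon. Paging with succinct predictions. ICML, 2023.

[11] S. Li, Y. Li and K. He. Compressing value predictions for learning-augmented metrical task systems. arXiv:2609.33580, 2026.

[12] Y. Shin, C. Lee, G. Lee and H.-C. An. Improved learning-augmented algorithms for the multi-option ski rental problem via best-possible competitive analysis. ICML, 2023.

# Appendix

Throughout, $p_i$ is the probability that the strategy under discussion chooses shop $i$.

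## A Proofs of Lemmas 1 and 2

*Lemma 1.* The action set is compact when $\infty$ is treated as the limit of the finite buying times. For fixed finite $x$, the cost is a continuous function of the action. Let $\mu_\infty$ be a weak limit of a subsequence. Each $C_j(x)$ converges to $C(x)$ along it, so robustness and the bound at $1/N$ are preserved. For fixed $x$ we eventually have $C_j(x)\le C_j(y_j)\le\alpha$, so $C(\infty)\le\alpha$. A weak limit of point masses is a point mass. ∎

*Lemma 2.* The distribution function is $F(t)=\frac{A-r}r(e^{rt/b}-1)$, and $F(t^*)=1$. On $(0,t^*)$ we have $C'=r(1-F)+bF'=A$. Also $C(0)=0$, and $C$ is constant after $t^*$. ∎

## B Proof of Theorem 1

For $y\ge1$ use the strategy $\mu_\infty$ of Lemma 1. It remains to find a strategy with ratio at most $\alpha$ at all seasons $x<1$ and with $C(\infty)\le\beta$. Let $u=1-1/N$.

(a) Let $(i,t)$ be the action for $y=1/N$. By (1), $r_i\le\alpha$, so the action $(i,u)$ has ratio at most $\alpha$ at all $x<1$. If $t\ge u$, its total cost is at most $r_it+b_i\le\beta$. If $t<u$, robustness at $x=t+1/N$ gives
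$$r_iu+b_i=(r_it+b_i)+r_i(u-t)\le\beta(t+1/N)+\beta(u-t)=\beta.$$

(b) Under $\mu_\infty$ let $F_j=\Pr[t<j/N]$. Robustness at $j/N$ reads
$$NF_j-\sum_{l\le j}F_l\le(\beta-1)j.$$
Summing over $1\le j<N$ gives $\sum_j jF_j\le(\beta-1)\sum_j j$. Since $F_j$ is nondecreasing, Chebyshev's sum inequality shows that the mean of $F_1,\dots,F_{N-1}$ is at most $\beta-1$. Hence
$$\alpha\ge C(\infty)\ge1+\frac1N\sum_{j=1}^{N-1}(1-F_j)\ge1+u(2-\beta).$$
As $\beta\ge1$, it follows that $\alpha+\beta\ge2+u$. In particular $\beta>1$.

Now follow $\mu_\infty$ with probability $w=(\alpha-1)/(\beta-1)$, and otherwise play $(1,u)$. The ratio at $x<1$ is at most $1-w+w\beta=\alpha$. The total cost is at most $(1-w)(\alpha+\beta-1)+w\alpha=\beta$. ∎

## C Proofs of Lemma 3 and Theorem 2

*Lemma 3.* Put $d=v-u$ and $G=\mathbb E_\mu[r_i\mathbf 1[t\ge u]]$. Since $Gu\le C_\mu(u)$, we have $G\le\alpha$. The postponed strategy of step 2 has cost
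$$\widetilde C(x)=\begin{cases}C_\mu(x),&x\le u,\\ C_\mu(u)+G(x-u),&u\le x\le v,\\ C_\mu(x-d)+Gd,&x\ge v.\end{cases}$$
Thus $\widetilde C(x)\le\alpha x$ on $[u,v]$, $\widetilde C(x)\le\beta x$ at all season lengths, and $\widetilde C(\infty)\le\beta+\alpha\delta$.

Mixing with $\mu_\infty$ preserves the bound $\beta x$. The mixture has total cost at most
$$(1-w)(\beta+\alpha\delta)+w\alpha=\beta+\sigma\alpha.$$
Its ratio on $[u,v]$ is at most $\alpha+w(\beta-\alpha)\le\alpha+\alpha(\delta-\sigma)$. ∎

*Theorem 2.* (a) Use $\mu_\infty$ for $y\ge1$. For $y<1$ apply Lemma 3 with $u=1/N$, $v=1-1/N$, $\mu=\mu_u$ and $\delta=1$.

(b) Let $\delta=\varphi_k-1$, so that $(k-1)\delta=1/\varphi_k$. Consider a cell $((j-1)\delta,j\delta]$ with $j<k$ that contains a season length. Let $u$ and $v$ be its smallest and largest season lengths. Lemma 3 with $\mu=\mu_u$ and $\sigma=0$ gives a $\beta$-robust strategy with ratio at most $\varphi_k\alpha$ on the cell. For $y>1/\varphi_k$, the strategy $\mu_\infty$ has ratio at most $\alpha/\min\{y,1\}\le\varphi_k\alpha$ at $y$. ∎

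## D Proof of Theorem 3

It suffices to take $n=3$. Further shops can be placed on the segment between two adjacent shops, since randomization simulates them exactly.

Fix $\tau\in\{\varphi,2\}$. Let $L\to\infty$, $M=e^L$ and $N=\lceil M^2\rceil$. The market is:

| Shop | Rent | Buying price |
|---|---|---|
| 1 | $1$ | $M+\tau L$ |
| 2 | $L^2$ | $M+\tau L-\tau L^2$ |
| 3 | $M$ | $1$ |

Set $\alpha=L+1$ and $\beta=M+3$. We first give an $(\alpha,\beta)$-algorithm for large $L$.

***Case 1: $y\ge1$.*** Use Lemma 2 at shop 3 with $A=\beta$. Then $C(x)\le\beta x$ and $C(\infty)=\frac\beta M\ln\frac\beta3\le L$.

***Case 2: $y\le2/L$.*** Play $(2,2/L)$ with probability $1/L$, and $(1,1)$ otherwise. Only rent is paid up to time $y$, so $C(y)\le(L+1)y$. For $x\le1$,
$$C(x)\le(L+1)x+\tfrac ML\mathbf 1[x>2/L]\le\beta x.$$
The mean buying price is $M$ and the expected total rent is at most $3$, so $C(\infty)\le\beta$.

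***Case 3: $2/L<y<1$.*** Follow Case 1 with probability $w=(\tau L+1)/M$, and play $(1,1)$ otherwise. Then $C(y)\le y+wL\le2y$, and $C(x)\le\beta x$ for $x\le1$. Also
$$C(\infty)\le(1-w)(M+\tau L+1)+wL\le M.$$

The lower bounds rest on two claims.

**Claim 1.** *If a strategy has ratio at most $A\le3L$ at both $1/N$ and a season length $y\le1$, then*
$$C(\infty)\ge M+\tau L-\max\{1,\tau-y\}A-o(1).$$

*Proof.* By (1), $L^2p_2+Mp_3\le A$. Since $C(y)\le A$, the probability of choosing shop 2 with $t<y$ is at most $A/b_2$. Counting all purchases and the rent at shop 2 gives
$$\begin{aligned}C(\infty)&\ge M+\tau L-\tau L^2p_2-(M+\tau L)p_3+L^2y\,(p_2-A/b_2)\\&= M+\tau L-(\tau-y)L^2p_2-Mp_3-O(L^3/M).\end{aligned}$$
The claim follows. ∎

**Claim 2.** *If a $\beta$-robust strategy has $C(\infty)\le3L$, then $p_3=1-o(1)$ and $C(1/2)\ge(1-o(1))L$.*

*Proof.* By (1), $p_1+p_2\le3L/b_2\le4L/M$. Thus $\beta-Mp_3\le h:=4L+3$. Let $F_j$ be the probability of choosing shop 3 with $t<j/N$. The cost at shop 3 alone gives
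$$\frac{\beta j}N\ge C(j/N)\ge F_j+\frac MN\sum_{l=1}^j(p_3-F_l).\tag{3}$$
Therefore $F_j\le\Phi_j:=\frac1N\sum_{l=1}^j(h+MF_l)$. This yields $\Phi_j-\Phi_{j-1}\le(h+M\Phi_j)/N$, or equivalently
$$(1-M/N)(h+M\Phi_j)\le h+M\Phi_{j-1}.$$
Since $\Phi_0=0$, we get $MF_j\le h(1-M/N)^{-j}$.

Take $j=\lfloor N(L-2\ln L)/M\rfloor$. Then $(1-M/N)^{-j}\le2M/L^2$, so $F_j=O(1/L)$. By (3),
$$C(j/N)\ge\frac{Mj}N(p_3-F_j)=(1-o(1))L.$$
Finally, $j/N<1/2$. ∎

(a) Let $\tau=2$. Consider a $(\beta+\sigma\alpha)$-robust break-even algorithm with consistency $A\le3L$. Apply Claim 1 to its strategy for short predictions, with $y=1-1/N$:
$$M+3+\sigma(L+1)\ge M+2L-(1+1/N)A-o(1).$$
Hence $A\ge(2-\sigma)L-O(1)=(2-\sigma-o(1))\alpha$.

(b) Let $\tau=\varphi$. Suppose a $\beta$-robust $2$-label algorithm has consistency $A\le(\varphi-\varepsilon)\alpha$. Let $y$ be the largest season length below $1/\varphi$, so $y>1/2$.

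Some cell is unbounded, and its strategy has $C(\infty)\le A$. By Claim 2 and (1), this strategy has ratio at least $(1-o(1))M$ at $1/N$, and at least $(\varphi-o(1))L$ at $y$. Both exceed $A$, so $1/N$ and $y$ lie in the other cell.

Since $\varphi-1/\varphi=1$, we have $\varphi-y\le1+1/N$. Claim 1 for the other cell now gives $A\ge\varphi L-O(1)$, a contradiction. ∎

## E Proof of Proposition 1

Take $(r_1,b_1)=(1,M)$ and $(r_2,b_2)=(M/2,1)$, with $N=\beta=M\to\infty$. Let $\theta=M^{-1/2}$.

- For $y\ge1$, use Lemma 2 at shop 2 with $A=M$. The total cost is $2\ln2$.
- For $y\le\theta$, play the action $(2,\theta)$ with probability $0.7/M$. Otherwise use shop 1 with $t$ uniform on $[\theta,1+2\theta]$. The ratio at $y$ is at most $1.35<2\ln2$. Also $C(x)\le(2+M/(1+\theta))x\le Mx$ and $C(\infty)=M-0.2+o(1)$.
- For $\theta<y<1$, play the action $(2,0)$ with probability $2/M$, and $(1,1)$ otherwise. Then $C(x)\le x+2/M\le3x$ for seasons $x\le1$, the ratio at $y$ is at most $1+o(1)$, and $C(\infty)=M-1$.

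This is a $(2\ln2,M)$-algorithm.

Now let one $M$-robust strategy have ratio at most $A\le2$ at all seasons $x<1$. By (1), $Mp_2\le2(A-1)+o(1)$. The strategy chooses shop 1 with $t<1-1/N$ with probability at most $A/M$, so its expected total rent is at least $1-o(1)$. Hence
$$M\ge C(\infty)\ge M-Mp_2+1-o(1),$$
which gives $A\ge3/2-o(1)$. ∎

## F Proof of Theorem 4

Steps 1–3 use an auxiliary model with real times, infinitely many shops, and the benchmark $\min\{x,T\}$. Step 4 turns it into a market.

**Step 1: The shops.** Let $\gamma=1/20$ and $\beta_0=1+\gamma$. Fix a sufficiently small $\eta>0$, independent of $k$, and define
$$T=1+\ln\frac{21}{2+\eta}\in(3.3,\,3.4),\qquad a(y)=(2+\eta)e^{y-1}-y.$$
Then
$$\gamma(a(y)+y)=\beta_0e^{y-T},\qquad a'=a+y-1.\tag{4}$$
Since $a(1)=a'(1)=1+\eta$, the equation $a(y)=1$ has a root $y_0<1$ that tends to $1$ as $\eta\to0$. Moreover $a'>0$ on $[y_0,\infty)$. On this range put
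$$s(y)=y\Big(1-\frac1a\Big),\qquad D(y)=y+\frac{a(a-1)}{a'}=a+\frac{y(y-1)}{a'}.$$
Differentiating gives $s'=Da'/a^2>0$. Also $s(y_0)=0$ and $s(y)<y$.

Let $s_1=s(1)$, and define an increasing function $R:[0,\infty)\to[0,1)$ by
$$R(s(y))=1-\frac1{a(y)}\quad(y_0\le y\le1),\qquad R(t)=1-\frac{e^{s_1-t}}{1+\eta}\quad(t\ge s_1).$$
Let $W=R'$. Then $W(s(y))=1/D(y)$ on the first piece and $W=1-R$ on the second. Since $D(1)=a(1)$, the function $W$ is continuous.

Write $W=\psi(R)$. We claim that $\psi$ is convex and decreasing. Its slope is $-1$ on the second piece. On the first piece its slope is $-\lambda(y)$, where
$$\lambda=\frac{a^2D'}{a'D^2}.$$
At $\eta=0$ and $y=1+h$, Taylor expansion gives
$$a=1+h+h^2+O(h^3),\qquad a'=1+2h+O(h^2),\qquad D=1+2h+O(h^3).$$
Hence $\lambda=2-8h+O(h^2)$. The formula for $\lambda$ is smooth in $(\eta,y)$ near $(0,1)$. For small $\eta$, it is therefore decreasing and greater than $1$ on $[y_0,1]$. This proves the claim.

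For $t\ge0$, let $S_t=(r(t),b(t))$ be the shop whose line $rR+bW=1$ is tangent to the graph of $\psi$ at $(R(t),W(t))$. At $s_1$ take the left tangent. For $t>s_1$ this is the *unit shop* $r=b=1$. For $t\le s_1$ the shops tend to $(2,1)$ as $\eta\to0$, so all rents and prices lie in $[1/2,3]$. Tangency gives, for $t\ne s_1$,
$$\frac rb=-\frac{W'}W,\qquad \frac1b=W\Big(\frac RW\Big)'.\tag{5}$$
By convexity, every shop $(r,b)$ of the family satisfies
$$rP+bV\ge1\quad\text{whenever }0\le P<1\text{ and }V\ge\psi(P).\tag{6}$$

**Step 2: Consistency $1$ and robustness $\beta_0$.** For $y\in[y_0,T]$, write $a=a(y)$, $s=s(y)$ and $H(t)=\gamma aW(s)/W(t)$. Consider the following measure on actions:

- density $H(t)/b(t)$ for buying at time $t\in[0,s]$ at shop $S_t$;
- mass $\gamma y$ for buying at time $y$ at the unit shop;
- density $\beta_0e^{t-T}$ for buying at time $t\in(y,T]$ at the unit shop.

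By (5) the first part has mass $\gamma aR(s)$. By (4) the other two together have mass $\beta_0-\gamma a$. The total mass is
$$\beta_0-\gamma a\,(1-R(s)).$$
For $y\le1$ this equals $1$. For $y\ge1$ we have $D\ge a$, so $s'\ge a'/a$ and $ae^{-s}$ is nonincreasing. The total mass is then at least $1$.

We now compute the cost of this measure. By (5), $H'=rH/b$. At time $t<s$, rent is therefore paid at rate
$$\beta_0-\gamma a+H(s)-H(t)=\beta_0-H(t).$$
Purchases cost $H(t)$ per unit time, so $C(x)=\beta_0x$ on $[0,s]$. On $[s,y]$ the slope of $C$ is $\beta_0-\gamma a$. Since $y-s=y/a$,
$$C(y)=\beta_0y-\gamma a(y-s)=y.$$
The atom restores the cost to $\beta_0y$ just after $y$. On $(y,T)$, rent is paid at rate $\beta_0-\beta_0e^{t-T}$, so the slope is again $\beta_0$.

Thus $C(y)=y$ and $C(x)\le\beta_0\min\{x,T\}$ for all $x$. Dividing by the total mass gives a strategy and does not increase any cost.

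For $y<y_0$ use the strategy for $y_0$, which has $C(x)=x$ on $[0,y_0]$. For $y>T$ use Lemma 2 at the unit shop with $A=\beta_0$. Its total cost is $\beta_0\ln21<3.2<T$.

**Step 3: A dual measure.** Let $J=[(1+y_0)/2,\,1]$ and fix $y\in J$. Put
$$w=1-R(s)-(y-s)W(s)=\frac{1-y/D}{a}.$$
On $J$ we have $D>y$, so $w$ has a positive minimum $w_0$ there. Both $w$ and $R(s_1)$ tend to $0$ with $\eta$, uniformly on $J$. We may therefore assume $1-w\ge R(s_1)$, so that $\psi(1-w)=w$. Define
$$V(t)=\begin{cases}W(t),&t\le s,\\ W(s),&s\le t<y,\\ we^{\,y-\min\{t,T\}},&t\ge y,\end{cases}\qquad P(t)=\int_0^tV.$$
Then $P(y)=1-w$. We have $V=\psi(P)$ on $[0,s]\cup[y,T]$, and $V\ge\psi(P)$ on $[s,y)$. In particular $V$ is nonincreasing.

Let $\nu$ be the measure on $(0,\infty]$ with $\nu((t,\infty])=V(t)$. Its total mass is $W(0)=1/y_0\le2$. For any shop of the family and any buying time $t$,
$$\int\big(r\min\{x,t\}+b\mathbf 1[t<x]\big)\,d\nu(x)=rP(t)+bV(t)\ge1.\tag{7}$$
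For $t\le T$ this is (6), and the expression increases after $T$.

The atom of $\nu$ at $y$ has mass $q=1/D-w$. Also $\int\min\{x,T\}\,d\nu=P(T)=1-we^{y-T}$. By (4),
$$\beta_0P(T)-\gamma yq=\beta_0-\gamma(aw+y/D)=\beta_0-\gamma=1.\tag{8}$$
Now let $y'\in J$ with $y'-y\ge|J|/k$, and define
$$g(x)=\begin{cases}y,&x=y,\\1,&y<x<y',\\ \beta_0\min\{x,T\},&\text{otherwise.}\end{cases}$$
For small $\eta$ we have $\beta_0x-1\ge1/40$ on $J$. Moreover,
$$\nu((y,y'))=w(1-e^{y-y'})\ge\frac{w_0|J|}{2k}.$$
Set $c=w_0|J|/160$, which depends only on $\eta$. Then (8) gives
$$\int g\,d\nu\le1-\frac{2c}k.\tag{9}$$

**Step 4: A finite market.** Fix $k$ and a small $\xi>0$. Choose finitely many shops of the family so that each $S_t$ can be replaced by one of them with rent and price at most $1+\xi$ times as large. Add the two shops
$$(r,b)=\Big(\frac1{10},\ \frac{e^T}{w_0}\Big)\qquad\text{and}\qquad(r,b)=\Big(\frac1\xi,\ \frac T{10}\Big),$$
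and discard any dominated shops. Let a day have length $T/N$, where $N\ge10/\xi$ is an integer.

After a change of units this is a market in the sense of Section 2. In the present units, $\mathrm{OPT}=\min\{x,T\}/10$. By Step 2 it has an $(\alpha,\beta)$-algorithm with $\alpha=10(1+\xi)$ and $\beta=\beta_0\alpha$.

Suppose a $k$-label algorithm achieves $1+c/k$ times both bounds. Take $k+1$ equally spaced points of $J$, including its endpoints, and round each up to a season length. Two of the points, $y<y'$, have their roundings in the same cell. Let $C$ be the cost of that cell's strategy. Monotonicity, consistency at the two roundings, and robustness give
$$C(x)\le(1+c/k)(1+\xi)\,g(x)+O(1/N)\qquad\text{for all }x\in(0,\infty].$$

The first added shop satisfies (7), because $V\ge w_0e^{-T}$. The second is chosen with probability $O(\xi)$, by (1) and robustness on the first day. Integrating against $\nu$ and using (7) and (9), we obtain
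$$1-O(\xi)\le(1+c/k)(1+\xi)(1-2c/k)+O(1/N).$$
Since $(1+c/k)(1-2c/k)<1$ and $1/N\le\xi/10$, this fails for small $\xi$. ∎

## G Proof of Theorem 5

Fix $z$. If $x<1$, exactly $m-z$ predictions lie on the correct side. If $x\ge1$, exactly $z$ do. To obtain a nonincreasing guarantee $(\alpha'_j)$, it therefore suffices to have ratio at most $\alpha'_{m-z}$ at all seasons $x<1$, and $C(\infty)\le\alpha'_z$.

(a) By (1) and (2), $\bar r\le\alpha_{m-z}$ and $\bar b\le\alpha_z$. The time is independent of the shop, so the expected cost equals that at the single shop $(\bar r,\bar b)$. By Lemma 2 this is $\kappa\min\{\bar rx,\bar b\}$, which gives both bounds.

(b) There are three cases.

- If $2\alpha_{m-z}\ge\alpha_0$, use $\mu^z$. It is $\alpha_0$-robust and has $C(\infty)\le\alpha_z$.
- If $2\alpha_{m-z}<\alpha_0$ and $2\alpha_z\le\alpha_0$, use Algorithm 2. This suffices because $\kappa<2$.
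- If $2\alpha_{m-z}<\alpha_0<2\alpha_z$, apply Lemma 3 with $\alpha=\alpha_{m-z}$, $\beta=\alpha_0$, $\mu=\mu^z$ and $\mu_\infty=\mu^{m-z}$. Take $[u,v]=[1/N,1-1/N]$, $\delta=1$ and $\sigma=0$. The hypotheses hold by (2). The resulting strategy is $\alpha_0$-robust and has ratio at most $2\alpha_{m-z}$ at all seasons $x<1$. ∎

## H Proof of Theorem 6

**The factor $\kappa$.** Let the integer $L$ tend to infinity, and put $N=L^3$. Let $Q=L$ if $m=2$, and $Q=L^2$ if $m\ge3$. The shops are
$$(r_1,b_1)=(1,L^2),\qquad(r_2,b_2)=(Q,L),\qquad(r_3,b_3)=(N,1).$$
Let $y$ be the smallest prediction, and consider the following algorithm.

- If $z\le m-2$, play the action $(1,1)$. The ratio is $1$ for $x<1$, and at most $L^2+1$ otherwise.
- If $z\ge m-1$ and $y\ge1/Q$, play $(3,0)$. The ratio is at most $Q$ at $y$, and is $1$ for $x\ge1$.
- If $z\ge m-1$ and $y<1/Q$, play $(2,y)$. The ratio is $Q$ at $y$, and at most $L+1$ for $x\ge1$.

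When $m=2$, the first case has no long prediction. In the other two cases, $y$ is the only prediction that can be short. The algorithm therefore has guarantee $\alpha_{m-1}=\alpha_m=L+1$, $\alpha_j=Q+1$ for $1\le j\le m-2$, and some finite $\alpha_0$. In particular, $\alpha_1=Q+1$ for every $m\ge2$.

Suppose a voting algorithm has guarantee $(\rho\alpha_j)$ with $\rho\le2$, and consider its strategy for $z=m-1$. Any season $x<1$ may be the value of the one short prediction. Any season $x\ge1$ may be the common value of the others. Hence
$$C(x)\le\rho(Q+1)x\quad(x<1),\qquad C(\infty)\le\rho(L+1).$$
By (1), $p_1\le\rho(L+1)/L^2=o(1)$ and $p_3\le\rho(Q+1)/N=o(1)$. Conditioned on shop 2, the strategy thus costs at most $(\rho+o(1))\min\{Qx,L\}$ at every season length.

This conditional strategy is a classical ski rental algorithm whose buying price equals $d=LN/Q$ days of rent. Since $d$ is an integer tending to infinity, the lower bound of [3] gives $\rho\ge\kappa-o(1)$.

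**The factor $2$.** Take the market of Theorem 3(a) with $\sigma=0$, and run its $(\alpha,\beta)$-algorithm on $y_1$. This has guarantee $\alpha_m=\alpha$ and $\alpha_j=\beta$ for $j<m$. A voting algorithm run on $m$ copies of one prediction is a break-even algorithm. If it is $\beta$-robust, Theorem 3(a) shows that its guarantee for $m$ correct predictions exceeds $(2-\varepsilon)\alpha$. ∎
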